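\documentclass[abstract=true]{scrartcl}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\vek}[1]{\mathbf{#1}}
\newcommand{\ex}[1]{\overline{#1}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\even}{\mathrm{even}}

\begin{document}

\title{Unit refutation complete encodings of constraints with tie-free costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A CNF encoding which implements domain consistency guarantees the strength of
unit propagation only as long as no auxiliary variable is decided. Ku\v{c}era
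and Savick\'y asked whether it can always be replaced, with a polynomial
increase of size, by an encoding that is unit refutation complete (URC) on all
its variables. We prove this for every constraint
$f(\vek{x})\land c(\vek{x})\le z$ in which $z$ is directly encoded and the cost
$c$ is \emph{tie-free}: under every restriction of the domains that leaves a
solution of $f$, the cheapest solution is unique. The construction uses the
given encoding as a black box. It yields URC encodings of polynomial size for
two classes of constraints which in general have no small DNNF\@. The first
consists of all constraints computed by small circuits in which no two
non-solutions differ in a single variable. It contains the disjunction of parity
with an arbitrary small circuit. The second consists of the two-sided
pseudo-Boolean constraints $a\le\sum w_ix_i\le b$ with $b-a\ge\max|w_i|-1$. We do
not decide the question for general constraints.
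\end{abstract}

\section{Introduction}

A SAT solver may branch on the auxiliary variables of an encoding, and
forbidding it to do so can make its refutations exponentially
longer~\cite{JJ09}. There are therefore two kinds of guarantees on unit
propagation. Implementing \emph{consistency} or \emph{domain consistency}
concerns only partial assignments of the main variables. \emph{Unit refutation
completeness} (URC,~\cite{V94}) and \emph{propagation completeness}
(PC,~\cite{BM12}) concern partial assignments of all the variables. Gwynne and
Kullmann~\cite{GK14} call these the relative and the absolute condition; see
also~\cite{BJMM12}.

The relative condition is well understood. Up to a polynomial, the size of a
smallest encoding is the size of a smallest monotone circuit which decides
whether given domains contain a solution~\cite{BKNW09,GK14}. For the absolute
condition, we have a list of constructions. Horn formulas and lists of all prime
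implicates are URC\@. Decision diagrams~\cite{AGMES16} and, more generally,
decomposable negation normal forms (DNNFs)~\cite{KS22} have small PC encodings,
and q-Horn formulas have small URC encodings~\cite{KS20}. Encodings which are
already URC can be combined by disjunctions and decomposable
conjunctions~\cite{KS21}. Each of these results relies on the structure of a
particular representation. Having strengthened the domain consistent encodings
of DNNFs, Ku\v{c}era and Savick\'y asked whether this is an instance of a general
fact~\cite[Question~1]{KS22}: does an encoding implementing domain consistency
imply a URC encoding of polynomially related size?

We give a positive answer under an assumption which concerns only the solutions
of the constraint. A cost function is \emph{tie-free} if, however the domains are
restricted, there is at most one cheapest solution. Our main result
(Theorem~\ref{thm:main}) takes a tie-free cost $c$ for a constraint $f$, with
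values $1,\dots,L$, and encodings implementing consistency for the constraints
$f\land(c\le j)$. From these it constructs a URC encoding of $f$ in polynomial
time. In particular, the question has a positive answer for every cost constraint
$f(\vek{x})\land c(\vek{x})\le z$ with a tie-free cost and a directly encoded
variable $z$. Nothing is assumed about the clauses of the given encodings.

A constraint need not come with a cost, since we are free to design one. In this
way we obtain the following results.

\begin{itemize}
\item Assume that $f$ is computed by a circuit of size $s$ and has a solution
  whenever at least $d$ of the restricted domains are not singletons. Then $f$
  has a URC encoding of length $sN^{O(d)}$, where $N$ is the total size of the
  domains (Theorem~\ref{thm:loose}). Hence, the disjunction of parity with
  \emph{any} circuit has a URC encoding of polynomial length. For a fixed
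  $\varepsilon>0$, every circuit also has an $\varepsilon$-approximation with
  such an encoding.
\item Let $k$ be fixed. The question has a positive answer for every boolean
  function in which each consistent partial assignment can be completed by
  setting at most $k$ further variables to $1$ and the rest to $0$
  (Theorem~\ref{thm:repair}). This includes the functions of degree at most $k$
  over $\mathrm{GF}(2)$.
\item Assume that a linear inequality $\sum w_ix_i\ge a$ with $w_i\ge0$ and a
  decreasing constraint are jointly consistent whenever each of them is. If the
  decreasing constraint has a small encoding implementing consistency, then their
  conjunction has a small URC encoding (Theorem~\ref{thm:linear}). This covers
  $a\le\sum w_ix_i\le b$ with coefficients in binary and $b-a\ge\max|w_i|-1$.
\end{itemize}

The construction has one layer for each value of the cost. Layer $j$ simulates
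unit propagation for $f\land(c\le j)$, but it reads relaxed copies of the main
variables. A relaxed copy may differ from the main variable only if a lower layer
accepts. As a consequence, decisions in the layers above the optimal cost do no
harm, and the layers below it refute themselves. In the one remaining layer,
propagation determines the unique optimum and tests all decisions against it.

Several ingredients are known. We simulate unit propagation by the dual rail
encoding, and we obtain propagators from checkers by making one copy for each
value, as in~\cite{BKNW09}. Iterating this step simulates nested lookahead,
cf.~\cite{GK14}. Our guarded copies develop the extended dual rail encoding
of~\cite{KS21}, in which one variable switches a whole copy to a trivial state.
The use of a cost bound to fix the remaining variables in
Section~\ref{sec:circuits} is related to Berkowitz's treatment of slice
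functions~\cite{B82}. To our knowledge, the layers of relaxed copies and the
results listed above are new.

The results have limits. We do not decide the question of~\cite{KS22} for general
constraints. We prove that our encodings are URC, and do not claim that they are
PC or implement domain consistency. Their lengths are polynomials of high degree.

Section~\ref{sec:definitions} fixes the terminology, and
Section~\ref{sec:main} states the main result. The building block of the encoding
is described in Section~\ref{sec:guarded} and the main result is proved in
Section~\ref{sec:layers}. Sections~\ref{sec:circuits} and~\ref{sec:linear}
contain the applications, and Section~\ref{sec:conclusion} two questions.

\section{Definitions}\label{sec:definitions}

\subsection{Encodings and Their Propagation Strength}

We consider variables $\vek{x}=(x_1,\dots,x_n)$ with finite non-empty domains and
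identify a constraint $f(\vek{x})$ with the set of its solutions. A \emph{value}
is a pair consisting of a variable and an element of its domain. The number of
all values is denoted $N$. An \emph{assignment} $\vek{a}$ of $\vek{x}$ is
identified with the set of its $n$ values.

As in~\cite{KS22}, we use the direct encoding. Each value is a boolean \emph{main
variable}, and the \emph{direct encoding constraints} are the prime implicates of
the conditions that exactly one value of each $x_i$ is true. If the variables
$x_i$ are boolean, one may instead take the literals $x_i$ and $\neg x_i$ as the
two values of $x_i$ and omit these constraints. All our proofs are valid under
both conventions.

A CNF formula $\psi$ is an \emph{encoding} of $f$ if the restrictions of its
models to the main variables represent exactly the solutions of $f$. Its other
variables are \emph{auxiliary}, and its \emph{length} $\|\psi\|$ is the number of
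occurrences of literals. The encoding is \emph{URC} if unit propagation derives a
contradiction from $\psi\land\alpha$ for every partial assignment $\alpha$ for
which $\psi\land\alpha$ is unsatisfiable. It is \emph{PC} if, in addition, unit
propagation derives every literal implied by a satisfiable $\psi\land\alpha$. It
\emph{implements consistency} or \emph{domain consistency}, respectively, if these
conditions hold for partial assignments and literals on the main variables.

A partial assignment $\alpha$ is \emph{closed} if it falsifies no clause and,
whenever all but one of the literals of a clause are false in $\alpha$, the
remaining literal is true in $\alpha$. If unit propagation does not derive a
contradiction, it ends with a closed partial assignment. Hence, $\psi$ is URC if
and only if every closed partial assignment extends to a model of $\psi$.

\subsection{Boxes and Checkers}\label{sub:checkers}

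A \emph{box} is a product $A=A_1\times\dots\times A_n$ of non-empty subsets of the
domains. A value \emph{occurs} in $A$ if it belongs to some assignment in $A$, and
$x_i$ is \emph{free} in $A$ if $|A_i|\ge2$. For a value $e$ occurring in $A$, the
box $A|e$ consists of the assignments in $A$ that contain $e$. A single
assignment is also regarded as a box.

Let $\alpha$ be closed in a formula containing the direct encoding constraints.
The values which are not false in $\alpha$ define a box $A(\alpha)$. Every
$\vek{a}\in A(\alpha)$ is consistent with $\alpha$, because a true value makes the
other values of its variable false.

It is convenient to describe propagation by definite Horn rules.

\begin{definition}
A \emph{program} $P$ consists of a finite set of \emph{atoms} and a set of
\emph{rules} $q_1\land\dots\land q_k\to q$ on them, where $k\ge0$. The atoms
include $\fail$ and an atom $\ex{e}$ for each value $e$, read as ``$e$ is
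excluded''. The size $|P|$ is the number of atoms plus the total length of the
rules.

A set of atoms is \emph{$P$-closed} if it is closed under the rules. For a box
$A$, let $P(A)$ be the least $P$-closed set containing $\ex{e}$ for every value
$e$ that does not occur in $A$. The program \emph{rejects} $A$ if
$\fail\in P(A)$, and it \emph{accepts} $A$ otherwise. It is a \emph{checker} for
$f$ if it rejects exactly the boxes which contain no solution of $f$.
\end{definition}

If $A'\subseteq A$, then $P(A')\supseteq P(A)$. In particular, a program which
accepts an assignment accepts every box containing it.

An encoding $\psi$ implementing consistency gives a checker of size
$O(\|\psi\|^2+N)$ by the dual rail construction. The checker has an atom for each
literal and a rule for each possible step of unit propagation. The atom $\ex{e}$
implies the atom for $\neg e$, and a contradiction implies $\fail$. Conversely, a
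checker can be converted into an encoding implementing domain consistency with a
polynomial increase of size~\cite{BKNW09,GK14}.

Programs can be combined by taking disjoint copies whose atoms $\ex{e}$ are
implied by common ones. In this way, any condition built by conjunctions and
disjunctions from the statements ``$P_i$ rejects $A$'' and ``$e$ does not occur in
$A$'' becomes the rejection condition of a single program. Its size is linear in
the total size of the programs $P_i$ and of the condition.

We also need the following form of failed literal probing.

\begin{lemma}\label{lem:probing}
For every program $Q$, one can construct a program $Q^*$ of size $O(N|Q|)$ with
the following properties.
\begin{enumerate}[label=(\alph*)]
\item $Q^*$ rejects every box rejected by $Q$, and the two programs accept the
  same assignments.
\item If $e$ occurs in $A$ and $Q$ rejects $A|e$, then $\ex{e}\in Q^*(A)$.
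\end{enumerate}
\end{lemma}

\begin{proof}
Besides its own atoms $\fail$ and $\ex{e}$, the program $Q^*$ contains a disjoint
copy $Q^e$ of $Q$ for each value $e$. Write $q^e$ for the copy of an atom $q$. We
add the rules
\begin{itemize}
\item $\ex{u}\to\ex{u}^{\,e}$ for all values $u$ and $e$,
\item $\to\ex{u}^{\,e}$ whenever $u$ and $e$ are different values of one variable,
\item $\fail^e\to\ex{e}$ for every value $e$,
\item $\bigwedge_e\ex{e}\to\fail$, where $e$ ranges over the values of $x_1$.
\end{itemize}
If $e$ occurs in $A$, then $Q^*(A)$ contains a copy of $Q(A|e)$ in $Q^e$. This
proves~(b). If $Q$ rejects $A$, then $Q^*(A)$ contains $\fail^e$ for every $e$, so
it contains all the atoms $\ex{e}$ and $\fail$.

Finally, assume that $Q$ accepts an assignment $\vek{a}$. For each
$e\notin\vek{a}$, take $\ex{e}$ and all the atoms of $Q^e$. For each
$e\in\vek{a}$, take the copy of $Q(\vek{a})$ in $Q^e$. The resulting set is
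$Q^*$-closed and does not contain $\fail$, so $Q^*$ accepts $\vek{a}$.
\end{proof}

\subsection{Decisions on Auxiliary Variables}

The following example shows what a URC encoding has to avoid.

\begin{example}\label{ex:parity}
Let $g(x_1,\dots,x_n)$ be a boolean function with a small circuit and let
\[
f(x_0,\dots,x_n)=g(x_1,\dots,x_n)\lor\even(x_0,\dots,x_n),
\]
where $\even$ says that the number of ones is even. Every box with a free
variable contains a solution. A checker therefore only has to evaluate the
circuit on total assignments, and $f$ has a small encoding implementing domain
consistency.

Suppose that a URC encoding of $f$ has a variable equivalent to $\even$. If we
set this variable to $0$ and leave $x_0$ unassigned, we obtain a checker for $g$.
Some functions with small circuits have no checker of polynomial
size~\cite{BKNW09}. For such $g$, a small URC encoding has to verify the
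disjunction without offering the solver a variable which rules out its easy part.
\end{example}

\section{Tie-free Costs and the Main Result}\label{sec:main}

\begin{definition}
A \emph{cost} with range $L$ for a constraint $f$ is a mapping $c$ from the
solutions of $f$ to $\{1,\dots,L\}$. Its \emph{level sets} are the constraints
\[
f_j=\{\vek{a}\in f\mid c(\vek{a})\le j\},\qquad j=1,\dots,L.
\]
The cost is \emph{tie-free} if every box which contains a solution contains
exactly one solution of minimum cost. This solution is the \emph{optimum} of the
box.
\end{definition}

Exponentially many solutions may share the same cost. The definition only
requires that every box containing two of them also contains a cheaper solution.

\begin{example}\label{ex:costs}
The models of a Horn formula in a box have a least element, so $1+\sum_ix_i$ is a
tie-free cost for every Horn formula.

A smooth DNNF whose graph is a tree has a tie-free cost whose range is the number
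of its leaves. A leaf has cost $1$ and a $\land$-vertex adds the costs of its
children. A $\lor$-vertex shifts the ranges of its children to consecutive
disjoint intervals and takes the minimum over the satisfied children.

Further examples, including the function $f$ from Example~\ref{ex:parity}, are
given in Sections~\ref{sec:circuits} and~\ref{sec:linear}.
\end{example}

\begin{theorem}\label{thm:main}
Let $c$ be a tie-free cost with range $L$ for a constraint $f$, and let
$Q_1,\dots,Q_L$ be checkers for its level sets. From these checkers, one can
construct in polynomial time a URC encoding $\psi$ of $f$ of length
\[
O\Bigl(N^2\sum_{j=1}^L|Q_j|\Bigr).
\]
Moreover, every closed partial assignment $\alpha$ extends to a model of $\psi$
whose main variables represent the optimum of $A(\alpha)$.
\end{theorem}

The last statement is stronger than unit refutation completeness. It says that
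decisions on auxiliary variables never remove the best solution of the domains
that remain after unit propagation.

The theorem is proved in Section~\ref{sec:layers}. Let us first derive its
consequence for the question of~\cite{KS22}.

\begin{corollary}\label{cor:cost}
Let $c$ be a tie-free cost with range $L$ for $f(\vek{x})$, and let $z$ be a
variable with domain $\{1,\dots,L\}$. Every encoding of the constraint
\[
F(\vek{x},z)=f(\vek{x})\land(c(\vek{x})\le z)
\]
which uses the direct encoding and implements consistency (in particular, domain
consistency) can be converted in polynomial time into a URC encoding of $F$.
\end{corollary}

\begin{proof}
Let $\kappa(v,t)=vL+1-t$ for $v,t\in\{1,\dots,L\}$. This function orders the pairs
first by increasing $v$ and then by decreasing $t$. Give a solution $(\vek{a},t)$
of $F$ the cost $\kappa(c(\vek{a}),t)$. This cost has range $L^2$. It is tie-free,
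since the only cheapest solution of $F$ in a box $A\times Z$, if there is any,
consists of the optimum of $A$ and the largest element of $Z$.

Fixing $z=v$ in the given encoding yields a checker for $f_v$. A box $A\times Z$
contains a solution of $F$ of cost at most $j$ if and only if there is a pair
$v\le t$ with $\kappa(v,t)\le j$ such that $t\in Z$ and $A$ contains a solution of
$f_v$. Checkers for the level sets of $F$ are thus obtained by combining programs
as in Section~\ref{sub:checkers}, and Theorem~\ref{thm:main} applies.
\end{proof}

A URC encoding implements consistency. For the constraints in
Corollary~\ref{cor:cost}, the minimum lengths of URC encodings and of encodings
implementing domain consistency are therefore polynomially related.

\begin{remark}\label{rem:range}
Every constraint has a tie-free cost, but its range may have to be exponential.
Consider the boolean constraint which requires $y_{ij}=x_i\oplus x_j$ for
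$1\le i<j\le m$. The smallest box containing two of its solutions contains no
third one, so a tie-free cost has range at least $2^m$.
\end{remark}

\section{Guarded Copies of a Program}\label{sec:guarded}

Let $P$ be a program, let $l$ be a literal called the \emph{anchor}, and for each
value $e$ let $s_e$ be a literal called an \emph{input}. A \emph{guarded copy} of
$P$ has a new variable $r$ called the \emph{flag} and two new variables $q^+$ and
$q^-$ for each atom $q$. Its clauses are listed in Table~\ref{tab:guarded}. They
express that the anchor implies the flag, and that the flag can be true without
the anchor only if $P$ accepts the inputs.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
group & first clause & second clause & condition\\
\midrule
G1 & $l\to v$ & $v\to r$ & $v\in\{q^+,q^-\}$, $q$ an atom\\
G2 & $q^+\land q^-\to l$ & $r\to q^+\lor q^-$ & $q$ an atom\\
G3 & $r\land\bigwedge_iq_i^+\to q^+$ & $q^-\to l\lor\bigvee_iq_i^-$
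   & $\bigwedge_iq_i\to q$ a rule\\
G4 & $r\land\neg s_e\to\ex{e}^{\,+}$ & $\ex{e}^{\,-}\to l\lor s_e$
   & $e$ a value\\
G5 & $\fail^+\to l$ & $r\to\fail^-$ & \\
\bottomrule
\end{tabular}
\caption{Clauses of a guarded copy with anchor $l$, flag $r$, and inputs $s_e$.}
\label{tab:guarded}
\end{table}

We use three kinds of assignments of $l$, $r$, and the variables $q^+$, $q^-$. In
the \emph{high state} all of them are $1$, and in the \emph{low state} all of them
are $0$. For a set $T$ of atoms, the \emph{$T$-state} has $l=0$, $r=1$, and
\[
(q^+,q^-)=\begin{cases}(1,0)&\text{if }q\in T,\\(0,1)&\text{if }q\notin T.
\end{cases}
\]
We call $T$ \emph{admissible} if it is $P$-closed and does not contain $\fail$.

\begin{lemma}\label{lem:models}
The high state and the low state satisfy a guarded copy for all values of the
inputs. An assignment with $l=0$ and $r=1$ satisfies it if and only if it is the
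$T$-state for an admissible $T$ which contains $\ex{e}$ whenever $s_e=0$.
\end{lemma}

\begin{proof}
Every implication in Table~\ref{tab:guarded} has one of $l$, $r$, $q^+$, $q^-$
among its premises and one of them among its conclusions. This proves the first
statement.

If $l=0$ and $r=1$, then G1 is satisfied and G2 says that $q^-=\neg q^+$. Let $T$
be the set of atoms with $q^+=1$. The two clauses in each of the remaining groups
are now equivalent. Group G3 says that $T$ is $P$-closed, group G4 says that
$s_e=0$ implies $\ex{e}\in T$, and group G5 says that $\fail\notin T$.
\end{proof}

The reason for having two variables for each atom is the following lemma. A
solver cannot assign any of them without making the flag true or the anchor
false. After either of these events, unit propagation simulates $P$ in the copy.

We say that a guarded copy is \emph{engaged} in a partial assignment if its anchor
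is not true, its flag is not false, and at least one of the two is assigned.

\begin{lemma}\label{lem:closed}
Let $\alpha$ be closed in a formula containing a guarded copy of $P$.
\begin{enumerate}[label=(\alph*)]
\item If $l$ is not false in $\alpha$, then the high state is consistent with
  $\alpha$.
\item If $r$ is not true in $\alpha$, then the low state is consistent with
  $\alpha$.
\item If $l$ and $r$ are both unassigned, then so are all the variables $q^+$ and
  $q^-$.
\item If the copy is engaged, then there is an admissible set $T$ such that the
  $T$-state is consistent with $\alpha$, and $\ex{e}\in T$ whenever $s_e$ is false
  in $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
By G1, if any of $r$, $q^+$, $q^-$ is false, then $l$ is false. Similarly, if any
of $l$, $q^+$, $q^-$ is true, then $r$ is true. This proves~(a), (b), and~(c).
For~(d), we distinguish two cases.

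Assume that $r$ is true and $l$ is not true. Let $T$ be the set of atoms $q$ for
which $q^+$ is true in $\alpha$. By the first clauses of G3 and G4, the set $T$ is
$P$-closed and contains $\ex{e}$ whenever $s_e$ is false. By the first clause of
G5, it does not contain $\fail$. If $q\in T$, then $q^-$ is not true, since
otherwise G2 would make $l$ true. If $q\notin T$, then $q^-$ is not false, since
otherwise G2 would make $q^+$ true. Hence, the $T$-state is consistent with
$\alpha$.

In the remaining case, $l$ is false and $r$ is unassigned. Let $T$ be the set of
atoms $q$ for which $q^-$ is false in $\alpha$. By the second clauses of G3 and
G4, the set $T$ is $P$-closed and contains $\ex{e}$ whenever $s_e$ is false. By
the second clause of G5, it does not contain $\fail$. If $q\in T$, then $q^+$ is
not false, since otherwise G2 would make $r$ false. If $q\notin T$, then $q^+$ is
not true, since otherwise G2 would make $q^-$ false. Again, the $T$-state is
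consistent with $\alpha$.
\end{proof}

\section{The Layered Encoding}\label{sec:layers}

We describe the encoding under a weaker assumption than that of
Theorem~\ref{thm:main}. Let $Q_1,\dots,Q_L$ be arbitrary programs, let $g_j$ be the
set of the assignments accepted by $Q_j$, and assume that
\begin{equation}\label{eq:nested}
g_1\subseteq g_2\subseteq\dots\subseteq g_L.
\end{equation}
Let $P_j=Q_j^*$ be the program from Lemma~\ref{lem:probing}. The assignments it
accepts are again those in $g_j$.

For each value $e$, let $y_{0,e}$ denote $e$ itself, and let
$y_{1,e},\dots,y_{L-1,e}$ be new variables. These are the relaxed copies of $e$.
The formula $\psi$ consists of the direct encoding constraints and the following
layers.

\begin{itemize}
\item Layer $j$, where $1\le j<L$, has one guarded copy of $P_j$ for each value
  $e$. Its anchor is $e$ and its flag is $y_{j,e}$.
\item Layer $L$ has a single guarded copy of $P_L$. Its anchor $l_0$ and its flag
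  $r_0$ are new variables, fixed by the unit clauses $\neg l_0$ and $r_0$.
\end{itemize}

All copies in layer $j$, including $j=L$, have the same inputs $s_u=y_{j-1,u}$,
where $u$ ranges over the values. Each copy has its own variables $q^+$ and
$q^-$. A guarded copy of $P_j$ has length $O(|P_j|)=O(N|Q_j|)$, so
\begin{equation}\label{eq:length}
\|\psi\|=O\Bigl(N^2\sum_{j=1}^L|Q_j|\Bigr).
\end{equation}

\begin{proposition}\label{prop:correct}
The formula $\psi$ is an encoding of $g_L$.
\end{proposition}

\begin{proof}
Let $\vek{a}\in g_L$. In the layers below $L$, put the copy with anchor $e$ into
the high state if $e\in\vek{a}$, and into the low state otherwise. The inputs of
layer $L$ then represent $\vek{a}$. Put the copy in layer $L$ into the $T$-state
for $T=P_L(\vek{a})$. By Lemma~\ref{lem:models}, we obtain a model.

Conversely, consider a model whose main variables represent $\vek{a}$. Let $j$ be
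the first layer containing a copy with a false anchor and a true flag. It exists,
because layer $L$ contains such a copy. The anchor implies the flag by G1, so in
all earlier layers each flag equals its anchor. Hence, the inputs of layer $j$
represent $\vek{a}$. By Lemma~\ref{lem:models}, $P_j(\vek{a})$ is contained in an
admissible set. Thus $\vek{a}\in g_j\subseteq g_L$.
\end{proof}

\begin{definition}
An assignment $\vek{a}\in A$ is \emph{isolated in $A$ at level $t$} if
$\vek{a}\in g_t$, the programs $Q_1,\dots,Q_{t-1}$ reject $A$, and $Q_t$ rejects
$A|e$ for every value $e\notin\vek{a}$ which occurs in $A$.
\end{definition}

For the next two statements, fix a closed partial assignment $\alpha$ of the
variables of $\psi$ and let $A=A(\alpha)$.

\begin{claim}\label{claim:low}
Assume that $0\le j\le L$ and that $Q_1,\dots,Q_j$ reject $A$. Then no copy in the
layers $1,\dots,j$ is engaged, $j<L$, and $y_{j,e}$ is false in $\alpha$ for every
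value $e$ which does not occur in $A$.
\end{claim}

\begin{proof}
For $j=0$, this is the definition of $A$. Let $j\ge1$ and assume the claim for
$j-1$. The input $y_{j-1,e}$ is then false for every value $e$ not occurring in
$A$. If a copy in layer $j$ were engaged, Lemma~\ref{lem:closed}(d) would give an
admissible set containing $P_j(A)$. This is impossible, since $P_j$ rejects $A$ by
Lemma~\ref{lem:probing}(a).

The copy in layer $L$ is engaged, so $j<L$. If $e$ does not occur in $A$, then the
copy with anchor $e$ in layer $j$ has a false anchor. Since it is not engaged, its
flag $y_{j,e}$ is false.
\end{proof}

\begin{proposition}\label{prop:extend}
At least one of the programs $Q_1,\dots,Q_L$ accepts $A$. If $\vek{a}$ is isolated
in $A$ at some level, then $\alpha$ extends to a model of $\psi$ whose main
variables represent $\vek{a}$.
\end{proposition}

\begin{proof}
The first statement follows from Claim~\ref{claim:low}. Assume that $\vek{a}$ is
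isolated in $A$ at level $t$. We define a total assignment $\beta$ extending
$\alpha$. On the main variables, $\beta$ represents $\vek{a}$, and
$\beta(l_0)=0$. This is consistent with $\alpha$ and determines all the anchors.
Every other variable is a flag or a variable $q^+$, $q^-$ of exactly one copy. It
thus suffices to choose a state for each copy. Consider a copy in layer $j$.

\begin{enumerate}[label=(\roman*)]
\item If its anchor is true in $\beta$, we choose the high state. The anchor is
  not false in $\alpha$, so this state is consistent with $\alpha$ by
  Lemma~\ref{lem:closed}(a).
\end{enumerate}
In the other cases the anchor is false in $\beta$, and hence it is not true in
$\alpha$.
\begin{enumerate}[label=(\roman*),start=2]
\item If $j<t$, we choose the low state. The copy is not engaged by
  Claim~\ref{claim:low}, so its flag is not true in $\alpha$ and
  Lemma~\ref{lem:closed}(b) applies.
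\item If $j\ge t$ and the flag is false in $\alpha$, we choose the low state,
  again using Lemma~\ref{lem:closed}(b).
\item If $j\ge t$ and both the anchor and the flag are unassigned in $\alpha$, we
  choose the $T$-state for $T=P_j(\vek{a})$. It is consistent with $\alpha$ by
  Lemma~\ref{lem:closed}(c). The set $T$ is admissible, since
  $\vek{a}\in g_t\subseteq g_j$.
\item Otherwise, $j\ge t$ and the copy is engaged. We choose the $T$-state given by
  Lemma~\ref{lem:closed}(d).
\end{enumerate}

By Lemma~\ref{lem:models}, it remains to verify in cases~(iv) and~(v) that
\begin{equation}\label{eq:inputs}
\beta(y_{j-1,e})=0\quad\Longrightarrow\quad\ex{e}\in T.
\end{equation}
By~(i), all relaxed copies of the values in $\vek{a}$ are true in $\beta$. The
left-hand side of~\eqref{eq:inputs} therefore implies $e\notin\vek{a}$. This
settles case~(iv).

Consider case~(v) with $j>t$. In layer $j-1\ge t$, a flag is set to $0$ only in
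case~(iii), where it is already false in $\alpha$. Then $\ex{e}\in T$ by
Lemma~\ref{lem:closed}(d).

Finally, consider case~(v) with $j=t$. By Claim~\ref{claim:low} applied to $t-1$
and by Lemma~\ref{lem:closed}(d), the set $T$ contains $\ex{e}$ for every value $e$
not occurring in $A$. Since $T$ is $P_t$-closed, it contains $P_t(A)$. If
$e\notin\vek{a}$ occurs in $A$, then $Q_t$ rejects $A|e$, and
Lemma~\ref{lem:probing}(b) gives $\ex{e}\in P_t(A)$. Hence, $T$ contains $\ex{e}$
for every $e\notin\vek{a}$, and~\eqref{eq:inputs} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Construct $\psi$ from the checkers $Q_1,\dots,Q_L$. We have $g_j=f_j$,
so~\eqref{eq:nested} holds. By Proposition~\ref{prop:correct}, $\psi$ is an
encoding of $f_L=f$. Its length is given by~\eqref{eq:length}, and the
construction takes polynomial time.

Let $\alpha$ be closed. By Proposition~\ref{prop:extend}, one of the checkers
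accepts $A=A(\alpha)$, so $A$ contains a solution. Let $\vek{a}$ be the optimum of
$A$ and let $t=c(\vek{a})$. The box $A$ contains no solution of $f_j$ for $j<t$.
Since $c$ is tie-free, $\vek{a}$ is the only solution of $f_t$ in $A$. Hence,
$\vek{a}$ is isolated in $A$ at level $t$, and Proposition~\ref{prop:extend} gives
the required model.
\end{proof}

\section{Encodings of Constraints Given by Circuits}\label{sec:circuits}

In this section, $f$ is computed from its main variables by an unrestricted
boolean circuit of size $s\ge1$ with gates of fan-in at most two. We assume
$n\ge2$.

\subsection{Checking Level Sets by Lookahead}

Let $\gamma$ assign a non-negative integer weight to each value, so that the
values of one variable have different weights. Let
\[
c(\vek{a})=1+\sum_{e\in\vek{a}}\gamma(e),
\]
and let $L$ be the maximum of $c$ over all assignments. The \emph{bottom} of a box
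is the assignment in which each variable has its lightest value occurring in the
box. The \emph{distance} of two assignments is the number of variables in which
they differ.

\begin{lemma}\label{lem:lookahead}
For all $1\le j\le L$ and $d\ge0$, there is a program $B_{j,d}$ of size
$(s+L)N^{O(d+1)}$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The assignments accepted by $B_{j,d}$ are exactly the solutions of $f_j$.
\item Assume that a box $A$ contains no solution of $f_j$, and that every
  assignment in $A$ at distance at least $d$ from its bottom has cost greater
  than $j$. Then $B_{j,d}$ rejects $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
The program $B_{j,0}$ has two parts. The first evaluates the circuit. It has two
atoms for each input and each gate, one for each truth value, and a rule for each
row of the truth table of each gate. The input $e$ is $0$ if $\ex{e}$ is derived,
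and it is $1$ if all the other values of its variable are excluded. The output
$0$ implies $\fail$.

The second part derives lower bounds on the cost. It has atoms $p_{i,v}$ for
$0\le i\le n$ and $1\le v\le L$, the rule $\to p_{0,1}$, and the rules
$p_{n,v}\to\fail$ for $v>j$. For every value $e$ of $x_i$ and every $v$ with
$v+\gamma(e)\le L$, it has the rule
\[
p_{i-1,v}\land\bigwedge_u\ex{u}\to p_{i,v+\gamma(e)},
\]
where $u$ ranges over the values of $x_i$ lighter than $e$. The largest $v$ for
which $p_{n,v}$ is derived from a box is the cost of its bottom. Hence, $B_{j,0}$
satisfies~(a) and~(b), and it has size $O(s+LN^2)$.

Let $B_{j,d+1}=B_{j,d}^*$. The size bound and~(a) follow from
Lemma~\ref{lem:probing}. Let $A$ satisfy the assumption of~(b) for $d+1$, and let
$\vek{b}$ be its bottom. For every $e\notin\vek{b}$ occurring in $A$, the box $A|e$
satisfies the assumption of~(b) for $d$, so $B_{j,d}$ rejects it. By
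Lemma~\ref{lem:probing}(b), the set $B_{j,d+1}(A)$ contains $\ex{e}$ for all
$e\notin\vek{b}$, and thus it contains $B_{j,d+1}(\vek{b})$. Since
$\vek{b}\notin f_j$, it contains $\fail$ by~(a).
\end{proof}

We break ties with the usual greedy choice of weights with distinct sums.

\begin{lemma}\label{lem:weights}
For $m,k\ge1$, there are integers $\gamma_1,\dots,\gamma_m\in\{1,\dots,m^{2k}\}$
such that the sums $\gamma(S)=\sum_{i\in S}\gamma_i$ are pairwise different for the
sets $S\subseteq\{1,\dots,m\}$ of size at most $k$.
\end{lemma}

\begin{proof}
Choose $\gamma_i$ different from all the numbers $\gamma(S)-\gamma(S')$, where $S$
and $S'$ are subsets of $\{1,\dots,i-1\}$ of size at most $k$. There are at most
$m^{2k}$ such numbers and one of them is $0$, so this is possible. If two
different sets of size at most $k$ had the same sum, the largest element of their
symmetric difference would violate this choice.
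\end{proof}

\subsection{Constraints with Late Conflicts}

\begin{theorem}\label{thm:loose}
Let $f$ be computed by a circuit of size $s$ and let $d\ge1$. Assume that every
box with at least $d$ free variables contains a solution of $f$. Then $f$ has a
URC encoding of length $sN^{O(d)}$.
\end{theorem}

\begin{proof}
Give the values the weights from Lemma~\ref{lem:weights} with $m=N$ and $k=2d$.
Then $L\le1+N^{4d+1}$.

Let $\vek{a}$ be a cheapest solution in a box $A$ with bottom $\vek{b}$. Suppose
that $\vek{a}$ and $\vek{b}$ differ in more than $d$ variables. Allow $d$ of these
variables to take their values from $\vek{a}$ or $\vek{b}$, and fix all the other
variables as in $\vek{b}$. The resulting box contains a solution, and this
solution is cheaper than $\vek{a}$, which is a contradiction. Hence, any two
cheapest solutions in $A$ differ in at most $2d$ variables. By the choice of the
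weights they are equal, so $c$ is tie-free.

Let us show that $B_{j,d}$ is a checker for $f_j$. By
Lemma~\ref{lem:lookahead}(a), it accepts every box containing a solution of $f_j$.
Let $A$ contain no such solution. Suppose that some $\vek{a}\in A$ at distance at
least $d$ from the bottom has cost at most $j$. The smallest box containing
$\vek{a}$ and the bottom then has at least $d$ free variables. It thus contains a
solution, whose cost is at most $c(\vek{a})\le j$. This is a contradiction, so
$B_{j,d}$ rejects $A$ by Lemma~\ref{lem:lookahead}(b). The statement now follows
from Theorem~\ref{thm:main}.
\end{proof}

For $d=1$, the assumption says that no two non-solutions differ in exactly one
variable. It holds for every disequality $h(\vek{x})\ne b$ in which $h$ is
injective in each argument separately. It also holds for the function from
Example~\ref{ex:parity}.

\begin{corollary}\label{cor:approx}
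Let $g$ be a boolean function of $n$ variables with a circuit of size $s$.
\begin{enumerate}[label=(\alph*)]
\item The function $g\lor\even$ has a URC encoding of length $sn^{O(1)}$.
\item For every $0<\varepsilon<1$ and every probability distribution on
  $\{0,1\}^n$, there is a function $f\ge g$ with $\Pr[f\ne g]\le\varepsilon$ which
  has a URC encoding of length $sn^{O(1/\varepsilon)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $m\ge2$, let $f$ be the disjunction of $g$ and the condition
$\sum_ix_i\equiv b\pmod m$. It satisfies the assumption of Theorem~\ref{thm:loose}
with $d=m-1$. For~(a), take $m=2$ and $b=0$. For~(b), take
$m=\lceil1/\varepsilon\rceil$ and a residue $b$ whose probability is at most $1/m$.
\end{proof}

\begin{remark}
These encodings cannot be obtained by compiling into a DNNF\@. In
Example~\ref{ex:parity}, we have $g=(\exists x_0)(f\land\neg\even)$. A smooth DNNF
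with fan-in two is conjoined with a parity constraint by splitting each vertex
according to parity, and DNNFs are closed under existential quantification.
Hence, if $g$ is one of the small CNF formulas which require DNNFs of exponential
size~\cite{BCMS14}, then $f$ requires them as well. Part~(b) may be compared with
the exponential lower bounds of de Colnet and Mengel~\cite{CM20} for deterministic
DNNFs under the same notion of approximation.
\end{remark}

\subsection{Functions with Small Repairs}

From now on, the variables are boolean. We identify an assignment with the set of
the variables it sets to $1$, and write a box as an interval $[I,U]$ of such
sets. The box is \emph{$k$-repairable} for $f$ if it contains a solution
$\vek{a}$ with $|\vek{a}|\le|I|+k$. The first part of the next theorem needs no
assumption on $f$ other than the circuit.

\begin{theorem}\label{thm:repair}
Let $f$ be a boolean function computed by a circuit of size $s$ and let $k\ge1$.
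\begin{enumerate}[label=(\alph*)]
\item There is an encoding of $f$ of length $sn^{O(k)}$ in which every closed
  partial assignment $\alpha$ with a $k$-repairable box $A(\alpha)$ extends to a
  model.
\item If $f$ has a checker $Q$ and every box containing a solution is
  $k$-repairable, then $f$ has a URC encoding of length $(s+|Q|)n^{O(k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\gamma_1,\dots,\gamma_n$ from Lemma~\ref{lem:weights} and let
$M=1+\sum_i\gamma_i$. Give the value $x_i=0$ weight $0$ and the value $x_i=1$
weight $M+\gamma_i$. Then $L=n^{O(k)}$, the bottom of $[I,U]$ is $I$, and an
assignment with fewer ones is always cheaper.

For~(a), construct $\psi$ from the programs $Q_j=B_{j,k+1}$. By
Lemma~\ref{lem:lookahead}(a) and Proposition~\ref{prop:correct}, it is an encoding
of $f$. Let $A=[I,U]$ be $k$-repairable, let $\vek{a}$ be a cheapest solution in
$A$, and let $t=c(\vek{a})$. Then $|\vek{a}|\le|I|+k$. Any solution in $A$ of cost
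$t$ adds to $I$ a set of the same size and with the same sum of the numbers
$\gamma_i$, so it equals $\vek{a}$.

In $A$ and in each box contained in $A$, an assignment at distance at least $k+1$
from the bottom has more than $|I|+k$ ones. Its cost is therefore greater than
$t$. By Lemma~\ref{lem:lookahead}(b), $Q_j$ rejects $A$ for $j<t$, and $Q_t$
rejects every box contained in $A$ which does not contain $\vek{a}$. Hence,
$\vek{a}$ is isolated in $A$ at level $t$, and~(a) follows from
Proposition~\ref{prop:extend}.

For~(b), let $Q_j$ reject the boxes rejected by $B_{j,k+1}$ or by $Q$. This does
not change the accepted assignments, so the argument above remains valid. If
$\alpha$ is closed, then some $Q_j$ accepts $A(\alpha)$ by
Proposition~\ref{prop:extend}, and so does $Q$. Thus $A(\alpha)$ contains a
solution, it is $k$-repairable, and $\alpha$ extends to a model.
\end{proof}

A checker can be evaluated by a circuit of polynomial size. For a fixed $k$,
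part~(b) therefore answers the question of~\cite{KS22} positively for the
functions in which every box containing a solution is $k$-repairable.

An example is the condition $p(\vek{x})\ne0$ for a multilinear polynomial $p$ of
degree at most $k$ over any field. If the restriction of $p$ to $[I,U]$ is
non-zero, take an inclusion minimal monomial with a non-zero coefficient in it.
Adding the variables of this monomial to $I$ gives a solution.

\section{Embedding a Linear Inequality in a Larger Constraint}\label{sec:linear}

We call two constraints \emph{compatible} if every box which contains a solution
of each of them contains a common solution. In this case, the conjunction of
encodings implementing consistency implements consistency. The corresponding
statement for URC encodings is false, as shown in~\cite{KS22} for the at-least-$2$
and at-most-$2$ constraints. Tie-free costs allow us to encode some such
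conjunctions as a whole.

A boolean constraint is \emph{decreasing} if every subset of a solution is a
solution. A cost is \emph{increasing} if $\vek{a}\subseteq\vek{b}$ implies
$c(\vek{a})\le c(\vek{b})$.

\begin{proposition}\label{prop:embed}
Let $c$ be an increasing tie-free cost for $g$, and let $h$ be a decreasing
constraint compatible with $g$. Then $c$ is tie-free for $f=g\land h$. Moreover,
a box contains a solution of $f_j$ if and only if it contains a solution of $g_j$
and a solution of $h$.
\end{proposition}

\begin{proof}
Let $[I,U]$ contain solutions of both $g$ and $h$, and let $\vek{a}$ be its optimum
for $g$. Both statements follow if we show that $\vek{a}$ satisfies $h$. Since $h$
is decreasing, $I$ satisfies $h$. By compatibility, the box $[I,\vek{a}]$ contains
a solution $\vek{b}$ of $f$. We have $c(\vek{b})\le c(\vek{a})$, so
$\vek{b}=\vek{a}$ by the uniqueness of the optimum.
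\end{proof}

We apply this with a linear inequality as $g$. We use the known fact that every
linear inequality on boolean variables has an encoding implementing consistency,
and hence a checker, of size polynomial in $n$ and the bit length of its integer
coefficients~\cite{BBR09,ANORM12}. The next lemma, an instance of Lagrangian
duality, extends this to an inequality together with a prescribed number of ones.
We write $\vek{v}\cdot\vek{x}$ for $\sum_iv_ix_i$ and $|\vek{x}|$ for $\sum_ix_i$.

\begin{lemma}\label{lem:lagrange}
Let $v_1,\dots,v_n$, $b$, and $m$ be integers. A box contains an assignment with
$|\vek{x}|=m$ and $\vek{v}\cdot\vek{x}\ge b$ if and only if each of the inequalities
\[
|\vek{x}|\ge m,\qquad|\vek{x}|\le m,\qquad
\vek{v}\cdot\vek{x}-\lambda(|\vek{x}|-m)\ge b
\quad\text{for }\lambda\in\{v_1,\dots,v_n\}
\]
has a solution in the box.
\end{lemma}

\begin{proof}
The condition is clearly necessary. Assume that it holds for $[I,U]$. Then
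$|I|\le m\le|U|$. Let $\vek{a}$ be obtained by adding to $I$ the $m-|I|$ free
variables with the largest coefficients $v_i$. There is
$\lambda\in\{v_1,\dots,v_n\}$ such that $v_i\ge\lambda$ for the added variables and
$v_i\le\lambda$ for the other free variables. The assignment $\vek{a}$ maximizes
$\vek{v}\cdot\vek{x}-\lambda|\vek{x}|$ over the box, so it satisfies the inequality
for this $\lambda$. Since $|\vek{a}|=m$, we obtain $\vek{v}\cdot\vek{a}\ge b$.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $g$ be an inequality $\vek{w}\cdot\vek{x}\ge a$ with non-negative integers
$w_i$ and an integer $a$. Let $h$ be a decreasing constraint which is compatible
with $g$ and has a checker $Q$. Then $g\land h$ has a URC encoding of length
polynomial in $|Q|$, $n$, and the bit length of the inequality.
\end{theorem}

\begin{proof}
Number the variables so that $w_1\ge\dots\ge w_n$, and let
\[
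c(\vek{x})=1+\sum_{i=1}^n(n^2+i)\,x_i.
\]
This cost is increasing and has range $O(n^3)$, and an assignment with fewer ones
is always cheaper.

For a box $[I,U]$ and $|I|\le m\le|U|$, let $\vek{a}_m$ be obtained by adding to
$I$ the $m-|I|$ free variables with the smallest indices. Among the assignments in
the box with $m$ ones, $\vek{a}_m$ maximizes $\vek{w}\cdot\vek{x}$ and is the unique
minimizer of $c$. If the box contains a solution of $g$, its only cheapest
solution is therefore $\vek{a}_m$ for the least $m$ with
$\vek{w}\cdot\vek{a}_m\ge a$. Hence, $c$ is tie-free for $g$.

For the same reason, the box contains a solution of $g_j$ if and only if, for some
$m\in\{0,\dots,n\}$, it contains both an assignment with $|\vek{x}|=m$ and
$\vek{w}\cdot\vek{x}\ge a$, and an assignment with $|\vek{x}|=m$ and
$c(\vek{x})\le j$. By Lemma~\ref{lem:lagrange}, each of these two conditions is
decided by checkers for $n+2$ linear inequalities. Combining them, we obtain a
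checker for $g_j$ of polynomial size.

By Proposition~\ref{prop:embed}, $c$ is tie-free for $g\land h$, and checkers for
its level sets are obtained by combining those for $g_j$ with $Q$. It remains to
apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:pb}
Let $w_1,\dots,w_n$, $a$, and $b$ be integers with $b-a\ge\max_i|w_i|-1$. The
constraint $a\le\vek{w}\cdot\vek{x}\le b$ has a URC encoding of length polynomial in
$n$ and the bit length of these numbers.
\end{corollary}

\begin{proof}
By complementing variables, we may assume that $w_i\ge0$. This does not change
$b-a$. The constraint $\vek{w}\cdot\vek{x}\le b$ is then decreasing and has a
checker of polynomial size. By Theorem~\ref{thm:linear}, it suffices to show that
it is compatible with $\vek{w}\cdot\vek{x}\ge a$.

If $[I,U]$ contains a solution of each inequality, then $\vek{w}\cdot I\le b$ and
$\vek{w}\cdot U\ge a$. Starting with $I$, add free variables one at a time until
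the sum is at least $a$. Either no variable is added, or the final sum is at most
$a-1+\max_iw_i\le b$. In both cases, we obtain a common solution.
\end{proof}

Some assumption on $b-a$ is needed unless $\mathrm{NP}\subseteq\mathrm{P/poly}$,
because for $a=b$ a checker solves instances of the subset sum problem. The
corollary does not follow from the encodings of DNNFs, since already one-sided
pseudo-Boolean constraints can require DNNFs of superpolynomial size~\cite{C20}.

\section{Conclusion and Open Problems}\label{sec:conclusion}

We showed that, for a tie-free cost of polynomial range, small encodings of the
level sets which are complete on the main variables can be combined into a small
encoding which is refutation complete on all its variables. No structure of the
original encodings is needed, and in Section~\ref{sec:circuits} the verification
is performed by an arbitrary circuit.

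The proof always completes a partial assignment to the optimum of its box. For
propagation completeness, one would have to find a completion for every literal
that has not been refuted.

\bigskip
\noindent\textbf{Question 1.} Does $g\lor\even$ have a PC encoding of polynomial
length for every function $g$ with a circuit of polynomial size?

\bigskip
The spanning trees of a graph, with one variable for each edge, have a small
checker. It tests that the chosen edges form no cycle and that the edges which
have not been excluded connect the graph. They also have a tie-free cost of
polynomial range, given by numbering the edges and using the numbers as weights.
We do not know whether the level sets of this cost have small checkers.

\bigskip
\noindent\textbf{Question 2.} Does the spanning tree constraint have a URC encoding
of polynomial length?

\end{document}
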